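# Meta-learning that requires negative learning rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta-learning trains a model through an inner loop that adapts it to each task. The value of this inner loop is disputed, and Bernacchia (2021) found that its best learning rate in linear models is negative. In those models the learning rate only rescales a variance term. We show that, once features are learned, its sign decides whether meta-training takes polynomial or exponential time.

We study mixed linear regression in which all tasks also share a nonlinear function of a few hidden directions. If tasks vary least along those directions, stochastic gradient descent with a negative inner rate learns every bounded Lipschitz function of them in polynomial time. If tasks vary most along them, a positive rate does. We then give one-shot tasks on which every negative rate approaches the Bayes loss in polynomial time, while every nonnegative rate does no better than predicting zero for exponentially many steps. Longer inner loops and ridge regression heads fail too, whenever they improve the fit to a linear task. Under a standard lattice assumption, so does every efficient method that trains on the mixture of tasks. Meta-training can therefore need an inner loop that increases the loss.

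## 1 Introduction

A model that has few examples of a target task must get most of its knowledge from related tasks. One option is to train on all of them together and then fine-tune. Another is *meta-learning*, in which an inner loop rehearses the fine-tuning on each task and an outer loop improves the result (Finn et al., 2017). Several empirical studies found that much or all of the inner loop can be removed at no cost (Raghu et al., 2020; Tian et al., 2020).

Bernacchia (2021) turned this debate into a question about the inner learning rate used in training, where a rate of zero removes the inner loop. For mixed linear regression, the optimal rate turned out to be negative. That paper asks when the optimal rate is positive instead, and whether negative rates work in nonlinear models outside the kernel regime. Its result also leaves open how much is at stake, since the inner loop cannot change what a model with fixed features is able to learn.

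Here we answer these questions for a network that learns its features. A positive rate turns the features towards the directions in which tasks differ, and a negative rate turns them towards the directions in which tasks agree. This force can reveal structure that is otherwise invisible to gradient descent. Our findings are the following:

- Suppose tasks share a function of a few hidden directions. If these are the directions of least task variance, a negative rate learns the function in polynomial time. If they are the directions of greatest variance, a positive rate does. The degree of the polynomial does not depend on the function.

- The sign cannot be changed. On an explicit family of tasks, the wrong sign and the rate zero both need exponential time.

- Where negative rates succeed on this family, every linear inner loop that helps on linear tasks fails. Under a lattice assumption, every efficient learner trained on the task mixture also fails.

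- The same sign rule governs the first layer of wide two-layer ReLU networks.

## 2 Related work

Negative inner rates were introduced by Bernacchia (2021). Huang et al. (2022) bound the loss for both signs under general covariances, and Chen et al. (2022) and Ju et al. (2023) study interpolating solutions. All of these works use fixed features. Starshak (2022) reports that meta-learned rates often become negative, and argues from experiments that they produce task-agnostic features.

For positive rates, Saunshi et al. (2020) and Collins et al. (2022) show that meta-learning recovers the subspace spanned by linear tasks. Collins et al. (2024) prove feature learning in ReLU networks with task-specific heads. The positive half of Theorem 1 is in the same spirit. We know of no earlier theorem on feature learning with negative rates in meta-learning, and of no superpolynomial separation between the two signs.

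To first order, an inner step of size $\alpha$ subtracts from the loss $\alpha$ times the squared norm of the task gradient (Nichol et al., 2018). For $\alpha<0$ this resembles the invariance penalties of Arjovsky et al. (2019) and Koyama & Yamaguchi (2020). Xu et al. (2024) obtain a bias towards invariance from heterogeneous batches. Extracting minor components by reversing a learning rule is classical (Oja, 1992), and Wang et al. (2022) use minor components to find invariant features. Our tasks are a regression analogue of a benchmark of Parascandolo et al. (2021), which combines a shared nonlinear rule with task-specific linear shortcuts.

For a single task, the time needed to learn a function of hidden directions grows with its *information exponent*, the lowest nonconstant degree in its Hermite expansion (Ben Arous et al., 2021). We take our architecture and the use of two timescales from Bietti et al. (2023), who show that the single-task loss has no bad local minima but can have very flat saddles. Arnaboldi et al. (2024) escape some of these saddles by reusing each example. Periodic functions remain hard for gradient methods (Shamir, 2018), and with noise they are hard under lattice assumptions (Bruna et al., 2021; Song et al., 2021). Theorem 4 adapts the reduction of Song et al. Barzilai & Shamir (2026) prove single-task lower bounds directly for stochastic gradient descent (SGD), which are related to our treatment of the rate zero.

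## 3 Meta-learning with learned features

Our notation follows Bernacchia (2021). The model has a linear layer of width $r<d$, then $p$ fixed nonlinear features, then a linear head:

$$f(x)=\omega^T\phi(Bx),\qquad B\in\mathbb R^{r\times d},\quad BB^T=I_r,\quad \phi:\mathbb R^r\to\mathbb R^p. \tag{1}$$

Let $K(s,s')=\phi(s)^T\phi(s')$, and let $\psi_1(s)$ be the first coordinate of $s$. We call the features *regular* if:

- $\phi$ is continuously differentiable and $1$-Lipschitz, with $|\phi|\le1$;
- $K$ is unchanged when the same signed permutation of coordinates is applied to both arguments;
- $\kappa:=\mathbb E\,K(s,s')\psi_1(s)\psi_1(s')\ge 1/(6r)$ for independent standard Gaussian $s,s'$.

Lemma 2 constructs such features from sinusoids.

Each task supplies $n_t$ training and $n_v$ validation examples. The *inner loop* takes one gradient step on the head, as in Raghu et al. (2020), and the result is scored on the validation examples:

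$$\theta=\omega+\frac{\alpha_t}{n_t}\sum_{j=1}^{n_t}\phi(Bx_j^t)\big(y_j^t-f(x_j^t)\big), \tag{2}$$

$$\hat{\mathcal L}(\omega,B)=\frac1{2n_v}\sum_{j=1}^{n_v}\big(y_j^v-\theta^T\phi(Bx_j^v)\big)^2. \tag{3}$$

With $B$ frozen, this is the fixed-feature algorithm of Bernacchia (2021). Our *outer loop* trains both layers simultaneously by SGD, using one fresh task per step. It starts from $\omega_0=0$ and a uniformly random $B_0$, and sets

$$\begin{aligned}\omega_{i+1}&=\Pi_R\big[\omega_i-\sqrt\eta\,(\nabla_\omega\hat{\mathcal L}+\mu\omega_i)\big],\\ B_{i+1}&=(I+\eta^2G_iG_i^T)^{-1/2}(B_i-\eta G_i),\qquad G_i=\nabla_B\hat{\mathcal L}\,(I-B_i^TB_i).\end{aligned} \tag{4}$$

Here $\Pi_R$ projects onto the ball of radius $R$, and $\mu$ is a weight decay. The second line is a gradient step that keeps the rows orthonormal. We write $f_m$ for the model after $m$ tasks.

At *meta-testing*, the head adapts to $n_r$ examples of a new task with rate $\alpha_r$. The test loss $\mathcal L^{test}$ is half the mean squared error of the adapted model, averaged over that task and its data.

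## 4 Mixed linear regression with a shared nonlinearity

Each task draws $w\sim\mathcal N(0,\Sigma_w)$. Given $w$, its examples are independent, with

$$y=g(U^Tx)+w^Tx+z,\qquad x\sim\mathcal N(0,I_d),\qquad z\,|\,x\sim\mathcal N(0,\sigma^2+x^T\Sigma_zx). \tag{5}$$

The matrix $U\in\mathbb R^{d\times k}$ has orthonormal columns, with $k\le r$. The function $g:\mathbb R^k\to[-1,1]$ is continuously differentiable and $\ell$-Lipschitz, with $\ell\ge1$. Both are unknown and common to all tasks. The matrix $\Sigma_z\succeq0$ lets the weights fluctuate between examples, and may be zero. Setting $g=0$, $\Sigma_z=0$ and $\Sigma_w\propto I$ gives the centered model of Bernacchia (2021).

We write $\Sigma=\Sigma_w+\Sigma_z$ and assume $\sigma\le1$ and $\operatorname{Tr}\Sigma\le1$. Predicting $g(U^Tx)$ gives the loss

$$\mathcal L_\star=\tfrac12(\sigma^2+\operatorname{Tr}\Sigma). \tag{6}$$

No method can do better than $\mathcal L_\star-\frac12n_r\|\Sigma_w\|$. Indeed, given the target inputs, the posterior mean of $w$ has covariance of rank at most $n_r$ and bounded by $\Sigma_w$.

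For lower bounds we use *periodic tasks*. These have $k=1$, a unit vector $u$, and

$$g(u^Tx)=\cos(d\,u^Tx),\qquad \Sigma_w=\frac{\nu^2}{2d}(I+\zeta uu^T),\qquad \Sigma_z=\frac{\nu^2}{2d}(I-\zeta uu^T). \tag{7}$$

The constants $\sigma,\nu\in(0,1]$ and $\zeta\in[-1,1]$ are fixed as $d\to\infty$. Tasks vary least along $u$ if $\zeta<0$, and most if $\zeta>0$. For $n_r=o(d)$ the Bayes loss is $\mathcal L_\star-o(1)$, while predicting zero costs $\mathcal L_\star+\frac14+o(1)$. The ratio of the two is arbitrarily large when $\sigma$ and $\nu$ are small.

## 5 Results

### 5.1 General case

For functions, $\|\cdot\|$ denotes the $L^2$ norm under the standard Gaussian distribution.

**Theorem 1.** *Run the algorithm of section 3 on the tasks of Eq. 5. Suppose that the span of $U$ is invariant under $\Sigma_w$ and that, for some $\lambda>0$,*

$$\operatorname{sign}(\alpha_t)\,\big(u^T\Sigma_wu-v^T\Sigma_wv\big)\ge\lambda \tag{8}$$

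*for all unit vectors $u$ in that span and $v$ orthogonal to it. There is a constant $C$, depending only on $r$, with the following property. Let $0<\varepsilon\le\frac12$ and*

$$0<|\alpha_t|\le\min\Big\{\frac12,\;n_t\lambda\Big(\frac{\varepsilon}{d\ell}\Big)^C\Big\},\qquad Q=\Big(\frac{d\ell}{\varepsilon\lambda|\alpha_t|}\Big)^C. \tag{9}$$

*Then there are regular features and values of $R,\mu$, with $p,R\le Q$, such that for every $\eta\le1/Q$ and a suitable $m\le Q/\eta$,*

$$\mathbb E\,\|f_m-g(U^T\cdot)\|^2\le\varepsilon .$$

*These choices depend only on $d,r,\ell,\varepsilon,\lambda,\alpha_t$, and $m$ also on $\eta$. In particular, $\mathbb E\mathcal L^{test}\le\mathcal L_\star+\varepsilon/2$ for $\alpha_r=0$, and hence for the best $\alpha_r$.*

*Proof.* See the Appendix, section 7.3. ∎

For a negative rate, Eq. 8 says that $U$ spans the bottom $k$ eigendirections of the task covariance. The variance along them need not vanish, and an inverse-polynomial gap is enough. One training example and one validation example per task suffice.

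The theorem makes no assumption on the Hermite expansion of $g$. The reason is that the inner loop adds a term close to $-\alpha_t\kappa\operatorname{Tr}(B\Sigma_wB^T)$ to the average loss. With the correct sign, this term gives inverse-polynomial curvature to the flat saddles of the single-task problem. We show that the term which fits $g$ does not oppose it once the head has equilibrated.

### 5.2 Periodic case

For periodic tasks the sign rule is necessary as well as sufficient, and the rate need not be small.

**Theorem 2.** *Run the algorithm of section 3 on the tasks of Eq. 7. Fix $n_t$, $n_v$ and $\alpha_t$ with $\alpha_t(1-1/n_t)\le1$, and let $d$ be large.*

*(a) If $\alpha_t\zeta>0$ and $\alpha_t\le\frac12$, then for fixed $r$ and $\varepsilon$ the conclusion of Theorem 1 holds with $Q=d^{O(1)}$.*

*(b) Suppose that $\alpha_t\zeta\le0$ and $r=1$, or that $\alpha_t\zeta<0$ and $r\le d/8$. For every $A$ there are $C,c>0$ such that the following holds for all regular features, all $\mu$, all $R\le d^A$ and all $\eta\le d^{-C}$. With probability at least $1-e^{-cd}$, every iterate $i\le e^{cd}$ has $|B_iu|^2\le\frac12$ and, for every $\alpha_r$ and $n_r$,*

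$$\mathcal L^{test}\ge\mathcal L_\star+\frac14-\frac{\nu^2r}{2d}-o(1). \tag{10}$$

*Proof.* See the Appendix, sections 7.3 and 7.4. ∎

Take $\zeta<0$, $n_t=1$ and $r=1$. The theorem then covers every real learning rate. **Each negative rate approaches the Bayes loss in polynomial time. Each nonnegative rate is asymptotically no better than predicting zero, for exponentially many steps.**

The hyperparameters in (a) can be chosen to satisfy the conditions in (b), so reversing the sign of $\alpha_t$ is enough to cause the failure. Part (b) uses only that the head stays bounded, and therefore holds for any rule for training it. For positive rates the failure persists with a layer of width $d/8$, although width one is enough to represent the solution.

### 5.3 Other inner loops, and no inner loop

One might hope to replace the negative rate by a better learning procedure. Write $s_j=Bx_j$, with index $0$ for a validation input. We call an inner loop *linear* if its prediction is

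$$\omega^T\phi(s_0)+\sum_{j=1}^{n_t}H_j(s_0,\dots,s_{n_t})\big(y_j-\omega^T\phi(s_j)\big), \tag{11}$$

where the $H_j$ are continuously differentiable and unchanged by a common signed permutation of their arguments' coordinates. Any number of gradient steps on the head has this form, and so does ridge regression centered at $\omega$. We define the *gain* of the inner loop as its average reduction of the loss on a noiseless linear task:

$$\Delta=\frac12-\frac12\,\mathbb E\Big(\psi_1(s_0)-\sum_jH_j\psi_1(s_j)\Big)^2 .$$

**Theorem 3.** *Consider periodic tasks with $\zeta<0$ and fixed $n_t,n_v$. Replace Eq. 2 by a linear inner loop with $|H_j|+|\nabla H_j|\le d^A$. The conclusion of Theorem 2(b) holds for $r=1$ if $\Delta\ge0$, and for all $r\le d/8$ if $\Delta\ge d^{-A}$. This remains true if $\Sigma_z$ is replaced by zero.*

*Proof.* See the Appendix, section 7.4. ∎

Within this class, and at width one, an inner loop can succeed only if it makes linear tasks worse. Since Theorem 1 also allows $\Sigma_z=0$, the separation does not depend on the input-dependent noise.

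Without an inner loop, a different architecture or optimizer does not help either. A *pooled learner* receives independent examples from the mixture of all tasks, then $n_r$ examples of the target task, and outputs a predictor.

**Theorem 4.** *Consider periodic tasks with $n_r=o(d)$, and fix $\varepsilon>0$. Suppose a polynomial-time pooled learner has average test loss at most $\mathcal L_\star+\frac14-\varepsilon$ for all $u$ and all large $d$. Then a polynomial-time quantum algorithm solves the lattice problem GapSVP within a polynomial factor.*

*Proof.* See the Appendix, section 7.5. ∎

No such quantum algorithm is believed to exist.

### 5.4 Wide ReLU networks

The sign rule also appears without a narrow layer. Let $f(x)=p^{-1/2}\sum_{l=1}^p\omega_l\max(b_l^Tx,0)$, with independent uniformly random unit vectors $b_l$. The inner loop takes one gradient step on all weights. In the outer loop we use the usual first stage of layer-wise training: $\omega$ is held at zero, and the $b_l$ follow the spherical gradient flow of $p\,\mathbb E\hat{\mathcal L}$.

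**Theorem 5.** *Consider periodic tasks with $\zeta\ne0$. Fix $A\ge1$, and let $p\le d^A$ and $0<|\alpha_t|\le d^{-2A-5}$. The following holds with probability $1-o(1)$. If $\alpha_t\zeta>0$, every neuron has $(b_l^Tu)^2\ge1-d^{-A}$ from time $O(d\log d/|\alpha_t|)$ onwards. If $\alpha_t\zeta<0$, every neuron has $(b_l^Tu)^2\le\frac14$ at all times.*

*Proof.* See the Appendix, section 7.6. ∎

## 6 Discussion

In the models studied here, the inner learning rate used in training selects which features are found. Its sign should be positive when the shared structure lies where tasks differ most, and negative when it lies where they differ least. Isotropic tasks sit on the boundary between the two cases. Removing the inner loop and matching it to the procedure used at test time can therefore both be exponentially worse than reversing it.

The results have limits. A method designed for Eq. 5 could estimate the eigenvectors of $\Sigma_w$ directly, and our claim concerns what meta-training finds by itself. The inputs are Gaussian, the polynomials are large, and the lower bounds for SGD assume a polynomially small outer step. On periodic tasks, adapting to a few target examples gains only $O(n_r/d)$, so the separation arises entirely during meta-training. Theorems 1–3 adapt only the head, and Theorem 5 treats only the first layer under the population loss. We report no experiments. It remains open whether the rule holds when all layers adapt and train together, and how often real tasks share structure along their least variable directions.

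## References

Arjovsky, Bottou, Gulrajani & Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.

Arnaboldi, Dandi, Krzakala, Pesce & Stephan (2024). Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459.

Barzilai & Shamir (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.

Ben Arous, Gheissari & Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*.

Bernacchia (2021). Meta-learning with negative learning rates. *ICLR*.

Bietti, Bruna & Pillaud-Vivien (2023). On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793.

Bruna, Regev, Song & Tang (2021). Continuous LWE. *STOC*.

Chen, Lu & Chen (2022). Understanding benign overfitting in gradient-based meta learning. *NeurIPS*.

Collins, Hassani, Soltanolkotabi, Mokhtari & Shakkottai (2024). Provable multi-task representation learning by two-layer ReLU neural networks. *ICML*.

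Collins, Mokhtari, Oh & Shakkottai (2022). MAML and ANIL provably learn representations. *ICML*.

Finn, Abbeel & Levine (2017). Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*.

Huang, Liang & Huang (2022). Provable generalization of overparameterized meta-learning trained with SGD. *NeurIPS*.

Ju, Liang & Shroff (2023). Theoretical characterization of the generalization performance of overfitted meta-learning. *ICLR*.

Koyama & Yamaguchi (2020). When is invariance useful in an out-of-distribution generalization problem? arXiv:2008.01883.

Nichol, Achiam & Schulman (2018). On first-order meta-learning algorithms. arXiv:1803.02999.

Oja (1992). Principal components, minor components, and linear neural networks. *Neural Networks*.

Parascandolo, Neitz, Orvieto, Gresele & Schölkopf (2021). Learning explanations that are hard to vary. *ICLR*.

Raghu, Raghu, Bengio & Vinyals (2020). Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. *ICLR*.

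Saunshi, Zhang, Khodak & Arora (2020). A sample complexity separation between non-convex and convex meta-learning. *ICML*.

Shamir (2018). Distribution-specific hardness of learning neural networks. *JMLR*.

Song, Zadik & Bruna (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.

Starshak (2022). Negative inner-loop learning rates learn universal features. arXiv:2203.10185.

Tian, Wang, Krishnan, Tenenbaum & Isola (2020). Rethinking few-shot image classification: A good embedding is all you need? *ECCV*.

Wang, Si, Li & Zhao (2022). Provable domain generalization via invariant-feature subspace recovery. *ICML*.

Xu, Gu & Fang (2024). The implicit bias of heterogeneity towards invariance: A study of multi-environment matrix sensing. *NeurIPS*.

## 7 Appendix

We abbreviate $\alpha=\alpha_t$, $n=n_t$, $P=B^TB$ and $\mathcal L=\mathbb E\hat{\mathcal L}$. Constants $C,c>0$ may change between lines. For Theorem 1 they depend only on $r$. Elsewhere they may depend on the quantities that the theorem fixes. Derivatives and expectations commute by dominated convergence.

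### 7.1 Calculation of the loss function

The vector $s=Bx$ is standard Gaussian for every $B$. Define

$$g_B(s)=\mathbb E[g(U^Tx)\mid Bx=s],\qquad V_B(s)=\operatorname{Var}[g(U^Tx)\mid Bx=s],\qquad \bar e=g_B-\omega^T\phi .$$

Then $\|f-g(U^T\cdot)\|^2=\|\bar e\|^2+\mathbb EV_B$. For a linear inner loop, put $h_0=1$ and $h_j=-H_j$, and define

$$\mathcal Q(\psi)=\mathbb E\Big(\sum_{j=0}^nh_j\psi(s_j)\Big)^2,\qquad \rho(s)=\sum_{j=0}^n\mathbb E[h_j^2\mid s_j=s]\ge1,$$

$$\chi=\tfrac12\big(\mathbb E[\rho\psi_1^2]-\mathcal Q(\psi_1)\big),\qquad \chi'=\tfrac12\mathbb E[\rho\,(\psi_1^2-1)].$$

None of these four objects depends on $\omega$ or $B$.

**Lemma 1.** *Up to a term independent of $\omega$ and $B$,*

$$\mathcal L=\tfrac12\mathcal Q(\bar e)+\tfrac12\mathbb E[\rho V_B]-\chi\operatorname{Tr}(B\Sigma_wB^T)+\chi'\operatorname{Tr}(B\Sigma B^T). \tag{12}$$

*Moreover, $\chi\ge\Delta$ and $\chi-\chi'\ge\Delta$.*

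*Proof.* With $e_j=y_j-f(x_j)$, we have $\mathcal L=\frac12\mathbb E(\sum_jh_je_j)^2$. Condition on $s_0,\dots,s_n$, and use $\mathbb Ew=0$ and $\mathbb E[x\mid s]=B^Ts$. For $j\ne l$,

$$\mathbb E[e_je_l\mid s_0,\dots,s_n]=\bar e(s_j)\bar e(s_l)+s_j^TB\Sigma_wB^Ts_l,$$

$$\mathbb E[e_j^2\mid s_0,\dots,s_n]=\bar e(s_j)^2+V_B(s_j)+\sigma^2+\operatorname{Tr}\Sigma+\operatorname{Tr}\big[B\Sigma B^T(s_js_j^T-I)\big].$$

The matrices $\sum_{j\ne l}\mathbb E[h_jh_ls_ls_j^T]$ and $\mathbb E[\rho(s)(ss^T-I)]$ commute with all signed permutations, so they are multiples of the identity. Their first diagonal entries are $-2\chi$ and $2\chi'$, which gives Eq. 12. The two inequalities follow from $\rho\ge1$, $\Delta=\frac12(1-\mathcal Q(\psi_1))$ and $\chi-\chi'=\frac12(\mathbb E\rho-\mathcal Q(\psi_1))$. ∎

For a single gradient step, $H_j=\frac\alpha nK(s_0,s_j)$. We have $|K|\le1$, and the integral operator of $K$ satisfies $0\preceq K\preceq I$. Expanding the definitions gives

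$$\rho(s)=1+\frac{\alpha^2}n\,\mathbb E_{s'}K(s',s)^2,\qquad \chi=\alpha\kappa-\frac{\alpha^2}2\Big(1-\frac1n\Big)\|K\psi_1\|^2 . \tag{13}$$

We use three facts about this case.

1. Since $\|K\psi_1\|^2\le\kappa$, the condition $\alpha(1-1/n)\le1$ implies that $\chi$ has the sign of $\alpha$ and $|\chi|\ge|\alpha|/(12r)$.
2. We have $0\le\rho-1\le\alpha^2/n$, $|\nabla\rho|\le2\alpha^2/n$ and $|\chi'|\le\alpha^2/n$.
3. For $\alpha\le\frac12$, we have $\frac14\|\psi\|^2\le\mathcal Q(\psi)\le(1+|\alpha|)^2\|\psi\|^2$. The triangle inequality gives the upper bound, and the lower bound when $|\alpha|\le\frac12$. For $\alpha<0$, expanding the square gives $\mathcal Q(\psi)\ge\|\psi\|^2-2\alpha\langle\psi,K\psi\rangle\ge\|\psi\|^2$.

### 7.2 Features and rotations

**Lemma 2.** *For $0<\delta\le\frac12$ there are regular features and $R_0\ge1$, with $p,R_0\le(\ell/\delta)^C$, such that every $\ell$-Lipschitz $\psi:\mathbb R^r\to[-1,1]$ satisfies $\|\psi-\omega^T\phi\|\le\delta$ for some $|\omega|\le R_0$.*

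*Proof.* Let $S=4\sqrt r/\delta$. Take the sines of the $r$ coordinates of $s$, each divided by $\sqrt{2r}$. Add the features $R_0^{-1}\cos(\xi^Ts)$ and $R_0^{-1}\sin(\xi^Ts)$ for $\xi\in\frac\pi{2S}\{-N,\dots,N\}^r$, where $R_0^2=2\sum_\xi(1+|\xi|^2)$. Each of the two groups contributes at most $\frac12$ to $|\phi|^2$ and to the squared Frobenius norm of its Jacobian. Each has an invariant kernel. The first group alone gives $\kappa\ge e^{-1}/(2r)\ge1/(6r)$.

Extend $\psi$ from $[-S,S]^r$ by reflections to an $\ell$-Lipschitz function of period $4S$. Its Fejér mean of order $N$ is bounded by $1$. By Parseval's identity, it therefore equals $\omega^T\phi$ with $|\omega|\le R_0$. On the cube it is within $C\ell S/\sqrt N$ of $\psi$, which is at most $\delta/2$ for $N=\lceil(2C\ell S/\delta)^2\rceil$. Outside the cube, a set of probability at most $r/S^2=\delta^2/16$, the error is at most $2$. ∎

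Call an $r\times d$ matrix $D$ *horizontal* if $DB^T=0$. The associated rotation is $B(t)=Be^{t\Omega}$, where $\Omega=B^TD-D^TB$. It has orthonormal rows and initial velocity $D$, and its velocity stays horizontal with norm $\|D\|_F$. The derivative of $\mathcal L$ along it at $t=0$ equals $\langle\mathbb EG,D\rangle$.

**Lemma 3.** *Both $\|g_{B(t)}-g_B\|$ and $\|V_{B(t)}-V_B\|$ are at most $8\ell|t|\|D\|_F$. The update of $B$ in Eq. 4 equals $B(1)$ for a horizontal $D$ with $\|D\|_F\le\eta\|G\|_F$.*

*Proof.* By rotation invariance, $g_{B(t)}(s)=\mathbb E[g(U^Te^{-t\Omega}x)\mid Bx=s]$. Jensen's inequality gives

$$\|g_{B(t)}-g_B\|\le\ell\|e^{-t\Omega}-I\|_F\le2\ell|t|\|D\|_F.$$

Apply the same bound to $g^2$, which is $2\ell$-Lipschitz, and use $V_B=(g^2)_B-g_B^2$.

Let $G=\sum_l\sigma_la_lo_l^T$ be a singular value decomposition. The update turns each vector $B^Ta_l$ towards $-o_l$ by the angle $\arctan(\eta\sigma_l)$. Thus $D=-\sum_l\arctan(\eta\sigma_l)a_lo_l^T$. ∎

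Let $\cos\vartheta_1,\dots,\cos\vartheta_k$ be the singular values of $BU$. There are orthonormal $u_j$ spanning the columns of $U$, and orthonormal $a_j\in\mathbb R^r$, with $Bu_j=a_j\cos\vartheta_j$. If $0<\vartheta_j<\pi/2$, then

$$B^Ta_j=u_j\cos\vartheta_j+v_j\sin\vartheta_j$$

for a unit vector $v_j$ orthogonal to the columns of $U$. Put $o_j=-u_j\sin\vartheta_j+v_j\cos\vartheta_j$, so that $(I-P)u_j=-o_j\sin\vartheta_j$.

The rotation associated with $D_j=a_jo_j^T$ increases $\vartheta_j$ at unit speed. It fixes the vectors $B^Ta$ with $a\perp a_j$, which are orthogonal to both $u_j$ and $v_j$. We write $\partial_j$ for the derivative along it.

For periodic tasks there is a single angle $\vartheta$. Given $s$, the variable $u^Tx$ is Gaussian with mean $(a^Ts)\cos\vartheta$ and variance $\sin^2\vartheta$. With $\gamma=\exp(-d^2\sin^2\vartheta)$, this gives

$$g_B(s)=\sqrt\gamma\,\cos(d\,a^Ts\cos\vartheta),\qquad V_B(s)=\tfrac12(1-\gamma)\big(1-\gamma\cos(2d\,a^Ts\cos\vartheta)\big). \tag{14}$$

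### 7.3 Proof of Theorems 1 and 2(a)

Under the assumptions of Theorem 2(a), Eq. 8 holds with $\lambda=\nu^2|\zeta|/(2d)$, and $\ell=d$. In both theorems, put $\beta=|\alpha|\lambda/(6r)$.

#### 7.3.1 Slope of the loss

**Lemma 4.** *If $0<\vartheta_j<\pi/2$, then*

$$\partial_j\mathcal L\ge\beta\sin\vartheta_j\cos\vartheta_j-\varepsilon_0-C\ell\|\bar e\|, \tag{15}$$

*where $\varepsilon_0=C\alpha^2\ell/n$. For periodic tasks and large $d$, one may take $\varepsilon_0=e^{-d}$.*

*Proof.* We differentiate the terms of Eq. 12. By Lemma 3 and fact 3, $|\partial_j\mathcal Q(\bar e)|\le C\ell\|\bar e\|$.

Invariance of the span of $U$ gives $u_j^T\Sigma_wv_j=0$. By fact 1 and Eq. 8, the derivative of the third term is therefore

$$2\chi\,(u_j^T\Sigma_wu_j-v_j^T\Sigma_wv_j)\sin\vartheta_j\cos\vartheta_j\ge\beta\sin\vartheta_j\cos\vartheta_j .$$

Next, $\partial_j\mathbb EV_B\ge0$. To see this, note that observing $Bx$ is equivalent to observing $u_j^Tx+\tan\vartheta_j\,v_j^Tx$ together with $r-1$ variables that do not depend on $\vartheta_j$. The Gaussian $v_j^Tx$ is independent of those variables and $U^Tx$ jointly. The observation at a larger angle can thus be simulated from the one at a smaller angle by adding independent noise. This cannot reduce the minimum mean squared error $\mathbb EV_B$.

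The remaining terms are $\frac12\mathbb E[(\rho-1)V_B]$ and $\chi'\operatorname{Tr}(B\Sigma B^T)$. By Lemma 3 and fact 2, their derivatives are at most $C\alpha^2\ell/n$ in absolute value. This proves the general claim.

For periodic tasks, $\Sigma\propto I$, so the last term of Eq. 12 is constant. Put $\xi=2d\cos\vartheta$ and $\hat\rho(\xi)=\mathbb E[\rho(s)\cos(\xi a^Ts)]$. Then $|\hat\rho|+|\hat\rho'|\le C$, and one integration by parts gives $|\hat\rho|\le C/\xi$. Differentiating Eq. 14,

$$\partial_\vartheta\mathbb E[\rho V_B]=d\gamma\sin\vartheta\,\Big[d\cos\vartheta\,\big(\mathbb E\rho+(1-2\gamma)\hat\rho\big)+(1-\gamma)\hat\rho'\Big].$$

If $\cos^2\vartheta\ge\frac12$, the bracket is at least $d/\sqrt2-C>0$. Otherwise the whole expression is $O(d^2e^{-d^2/2})$. ∎

#### 7.3.2 Dynamics of the head

Take the features of Lemma 2, with $\delta$ to be chosen below. Set $\mu=\delta^2/R_0^2$ and $R=2(1+|\alpha|)R_0$.

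The norms of both stochastic gradients in Eq. 4 are bounded by averages of terms $C(R+|y|)(R+|y'|)(1+|x''|)$ over examples of the task. Each fixed moment of $y$ is bounded, because $\sigma\le1$ and $\operatorname{Tr}\Sigma\le1$. Hence both gradients have conditional second moment at most $M^2$, where $M=CR^2\sqrt d$.

Let $\omega^\star(B)$ minimize $\frac12\mathcal Q(g_B-\omega^T\phi)+\frac\mu2|\omega|^2$. The function $g_B$ is $\ell$-Lipschitz and bounded by $1$, so Lemma 2 shows that the minimum is at most $(1+|\alpha|)^2\delta^2$. It follows that

$$|\omega^\star(B)|\le R,\qquad \|g_B-\omega^\star(B)^T\phi\|\le C\delta.$$

The minimizer is a linear function of $g_B$ with norm at most $C/\mu$. By Lemma 3, one update of $B$ moves it by at most $C\ell\eta\|G\|_F/\mu$.

Let $E_i=\mathbb E|\omega_i-\omega^\star(B_i)|^2$, and assume $\eta\le\frac14$. Strong convexity and the contraction property of $\Pi_R$ give

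$$\mathbb E|\omega_{i+1}-\omega^\star(B_i)|^2\le(1-2\mu\sqrt\eta)E_i+\eta M^2.$$

Now use $|a+b|^2\le(1+t)|a|^2+(1+1/t)|b|^2$ with $t=\mu\sqrt\eta$. We obtain

$$E_{i+1}\le(1-\mu\sqrt\eta)E_i+C\ell^2M^2\mu^{-3}\eta .$$

Since $E_0\le R^2$ and $|\phi|\le1$,

$$\big(\mathbb E\|\bar e_i\|^2\big)^{1/2}\le C\delta+Re^{-i\mu\sqrt\eta/2}+C\ell M\mu^{-2}\eta^{1/4}. \tag{16}$$

This bound holds conditionally on any $B_0$.

#### 7.3.3 Dynamics of the first layer

We measure misalignment by

$$T(B)=\operatorname{Tr}\big[(U^TB^TBU)^{-1}\big]-k=\sum_j\tan^2\vartheta_j .$$

**Initial value.** Write $B_0=(ZZ^T)^{-1/2}Z$ for an $r\times d$ standard Gaussian matrix $Z$. Then $T(B_0)\le\|Z\|_F^2\operatorname{Tr}[(U^TZ^TZU)^{-1}]$. Each diagonal entry of this inverse is the reciprocal of a chi-square variable with at least one degree of freedom. It exceeds $k^2/\varepsilon^2$ with probability at most $\varepsilon/k$. Applying Markov's inequality to $\|Z\|_F^2$, we find

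$$T(B_0)\le T_0:=r^4d/\varepsilon^3$$

with probability at least $1-2\varepsilon$. Condition on such a $B_0$, and put $\bar T=T_0/\varepsilon$.

**One step.** Suppose $T(B)<\bar T$, and let $B'$ be the next iterate. For every value of $G$,

$$\min\{T(B'),\bar T\}\le T(B)-\eta\langle\nabla T,G\rangle+C\bar T^2\eta^2\|G\|_F^2. \tag{17}$$

To prove this, note that the singular values of $BU$ exceed $\varsigma=(1+\bar T)^{-1/2}$. Within distance $\varsigma/4$ of $B$, the first and second derivatives of $T$ are $O(\varsigma^{-3})$ and $O(\varsigma^{-4})$. If $\eta\|G\|_F\le\varsigma/4$, Eq. 17 follows from Taylor's theorem and $B'=B-\eta G+O(\eta^2\|G\|_F^2)$. Otherwise its right side exceeds $\bar T$, provided $C$ is large enough.

The gradient of $T$ is $-2\sum_ja_ju_j^T/\cos^3\vartheta_j$, and its horizontal part is $2\sum_jD_j\sin\vartheta_j/\cos^3\vartheta_j$. Lemma 4 therefore gives

$$\langle\nabla T,\mathbb EG\rangle\ge2\beta T-C\bar T^{3/2}(\varepsilon_0+\ell\|\bar e\|).$$

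**Many steps.** Let $\tau$ be the first $i$ with $T(B_i)\ge\bar T$, and let $Y_i=\min\{T(B_{i\wedge\tau}),\bar T\}$. On the event $i<\tau$,

$$\mathbb E[Y_{i+1}\mid\text{past}]\le(1-2\eta\beta)Y_i+C\bar T^2\eta\,\big(\varepsilon_0+\ell\|\bar e_i\|+\eta M^2\big). \tag{18}$$

Assume $\eta\beta\le\frac12$. Put $t_\star=\beta^{-1}\log(\bar T\ell^2/\varepsilon)$ and $m=\lceil t_\star/\eta\rceil$. By Eq. 16, the expectations of the last term in Eq. 18, summed over $i<m$, are at most

$$\Xi=C\bar T^2\Big[t_\star\varepsilon_0+t_\star\ell\delta+t_\star\ell^2M\mu^{-2}\eta^{1/4}+\ell R\mu^{-1}\sqrt\eta+t_\star M^2\eta\Big].$$

We make $\Xi\le\varepsilon/\ell^2$ and $\mathbb E\|\bar e_m\|^2\le\varepsilon$ in three steps.

1. The term containing $\varepsilon_0$ is small enough by assumption. In Theorem 1, $t_\star\varepsilon_0\le C\ell|\alpha|(n\lambda)^{-1}\log(\bar T\ell^2/\varepsilon)$, which is controlled by Eq. 9. In Theorem 2(a), $\varepsilon_0=e^{-d}$.
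2. We choose $\delta$ small enough for the term $t_\star\ell\delta$ and for Eq. 16. This fixes $p,R,\mu$ and $M$.
3. We choose $\eta$ small enough for all remaining terms. Any smaller $\eta$ also works.

The required values of $1/\delta$ and $1/\eta$ are polynomial in $d\ell/(\varepsilon\lambda|\alpha|)$.

Iterating Eq. 18 gives $\mathbb EY_m\le T_0+\Xi$, so that $\Pr(\tau\le m)\le2\varepsilon$. Iterating it on the events $i<\tau$ gives

$$\mathbb E[T(B_m);\tau>m]\le e^{-2\eta\beta m}T_0+\Xi\le2\varepsilon/\ell^2.$$

Finally, $V_B\le1$, and comparison with $g(U^TPx)$ shows that

$$\mathbb EV_B\le\ell^2\|(I-P)U\|_F^2=\ell^2\sum_j\sin^2\vartheta_j\le\ell^2T(B).$$

Including the event of a bad initialization, $\mathbb E\|f_m-g(U^T\cdot)\|^2\le7\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/7$ proves the error bound. For $\alpha_r=0$, the test loss is $\mathcal L_\star+\frac12\|f_m-g(U^T\cdot)\|^2$. ∎

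### 7.4 Proof of Theorems 2(b) and 3

For periodic tasks the last term of Eq. 12 is constant. If $\Sigma_z$ is replaced by zero, the last two terms combine, and we write $\chi$ in place of $\chi-\chi'$ below. By Lemma 1 and fact 1, after increasing $A$ if necessary, it suffices to treat two cases:

- **(i)** $r\le d/8$ and $\chi\zeta\le-d^{-A}$;
- **(ii)** $r=1$ and $\chi\zeta\le0$.

Put $x_j^\perp=(I-P)x_j$. Summing over all examples of a task,

$$G=\sum_j\frac{\partial\hat{\mathcal L}}{\partial s_j}\,(x_j^\perp)^T .$$

Each derivative is at most $d^{O(A)}(1+|y|)^2$, where $y$ is now the vector of labels. By Gaussian tail bounds, there is $M=d^{O(A)}$ such that, conditionally on the past, $\mathbb E\|G\|_F^4\le M^4$ and $\Pr(\|G\|_F>M)\le e^{-d}$. Restricting to $\|G\|_F\le M$ thus changes the first and second moments of $G$ by at most $e^{-cd}$. We assume $\eta\le1/(dM)$.

Let $q=|Bu|^2=\cos^2\vartheta$, let $q'$ be its next value, and let $J=(q'-q)\mathbf 1\{\|G\|_F\le M\}$. The horizontal gradient of $q$ has norm $\sin2\vartheta\le1$. Lemma 3 then gives $|J|\le\eta M\le1/d$.

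**Lemma 5.** *There is $c_0\in(0,1]$ such that, with $\Lambda=c_0d$, we have $\mathbb E[e^{\Lambda J}\mid\text{past}]\le1+e^{-cd}$ whenever $\frac18\le q\le\frac12$.*

*Proof.* Since $|\Lambda J|\le1$, it suffices to show $\mathbb E[J+\Lambda J^2]\le e^{-cd}$.

The part of $q'-q$ that is linear in $\eta$ is

$$X=-2\eta(Bu)^TGu=2\eta\sin\vartheta\cos\vartheta\,\langle G,D_1\rangle.$$

For $q\le\frac12$, the derivatives in $\vartheta$ of both functions in Eq. 14 are at most $Cd^2(1+|a^Ts|)e^{-d^2/4}$. Hence the first two terms of Eq. 12 contribute $O(e^{-d})$ to $\partial_\vartheta\mathcal L$. The third term equals $-\chi\zeta\nu^2q/(2d)$ up to a constant. Therefore

$$\mathbb EX=2\eta\chi\zeta\nu^2q(1-q)/d+O(e^{-d}). \tag{19}$$

*Case (i).* Eq. 4 gives $q'\le|Bu-\eta Gu|^2\le q+X+\eta^2\|G\|_F^2$. Thus

$$\mathbb E[J+\Lambda J^2]\le-\frac{\eta\nu^2|\chi\zeta|}{5d}+2d\eta^2M^2+e^{-cd}.$$

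The claim follows when $\eta\le\nu^2d^{-A-2}/(10M^2)$.

*Case (ii).* Here the gradient noise itself pushes $q$ towards zero. Put $N=|G|^2$ and $N_u=(Gu)^2$. We first show that

$$\mathbb EN_u\le\frac{C_0}d\,\mathbb EN+e^{-cd}. \tag{20}$$

Each $b_j=\partial\hat{\mathcal L}/\partial s_j$ is a polynomial of degree at most two in the labels. Its coefficients depend only on the $s_l$ and on the current head. Let $W$ be the sum of the squares of all these coefficients.

Let $\mathcal E_1$ be the event that the Gram matrix of the $x_j^\perp$ has spectrum in $[d/2,2d]$. Let $\mathcal E_2$ be the event that $s_j^2\le d$ for all $j$. The number of examples is fixed, so both events have probability at least $1-e^{-cd}$.

On their intersection, the labels given the inputs are Gaussian, with bounded mean and covariance between $\sigma^2I$ and $CI$. For each such Gaussian, $\mathbb E|b|^2$ is a positive definite quadratic form in the coefficients. The set of these Gaussians is compact, so

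$$W/C\le\mathbb E\big[|b|^2\mid\text{inputs}\big]\le CW .$$

On $\mathcal E_1$ we have $N\ge\frac d2|b|^2$, and always $N_u\le|b|^2\sum_j(u^Tx_j^\perp)^2$. The $x_j^\perp$ are independent of the $s_j$. Consequently,

$$\mathbb EN\ge cd\,\mathbb E[W;\mathcal E_2],\qquad \mathbb E[N_u;\mathcal E_1\cap\mathcal E_2]\le C\,\mathbb E[W;\mathcal E_2].$$

The complementary event contributes at most $M^2e^{-cd}$ to $\mathbb EN_u$, by Cauchy–Schwarz. This proves Eq. 20, and we may take $C_0\ge1$.

For $r=1$, the exact update is

$$q'-q=\frac{X+\eta^2N_u-q\eta^2N}{1+\eta^2N}.$$

If $|G|\le M$, then $\eta^2N\le d^{-2}$ and $|X|\le2\eta\sqrt{N_u}\le2/d$. On that event, for $q\ge\frac18$ and large $d$,

$$J\le X+\eta^2(N_u-N/10),\qquad J^2\le8\eta^2N_u+2\eta^2N/d^2 .$$

Take expectations and apply Eqs. 19 and 20. The coefficient of $\eta^2\mathbb EN$ in the resulting bound on $\mathbb E[J+\Lambda J^2]$ is at most $(1+8\Lambda)C_0/d+2/d-1/10$. It is negative for $c_0=1/(200C_0)$ and large $d$. ∎

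**Exit time.** The variable $q_0$ is the squared length of $r\le d/8$ coordinates of a random unit vector. Hence $q_0\le\frac14$ with probability at least $1-e^{-cd}$, and we condition on this event.

Stop the process as soon as $q_i>\frac12$ or a gradient exceeds $M$. Let $Z_i$ be the stopped version of $\exp\big(\Lambda(q_0+\sum_{l<i}J_l)\big)$, which equals $e^{\Lambda q_i}$ before stopping. A step taken from $q_i<\frac18$ gives $Z_{i+1}\le e^{\Lambda/8+1}$. Together with Lemma 5, this yields

$$\mathbb EZ_{i+1}\le(1+e^{-cd})\,\mathbb EZ_i+e^{\Lambda/8+1}.$$

Therefore $\mathbb EZ_m\le Cme^{\Lambda/4}$ for $1\le m\le e^{cd}$. By Markov's inequality, the probability that $q_i>\frac12$ for some $i\le m$ is at most $Cme^{-\Lambda/4}+me^{-d}$. After decreasing $c$, this is at most $e^{-cd}$ for all $m\le e^{cd}$.

**Test loss.** The adapted predictor is a function of $Bx$, chosen from data that are independent of the test example given $w$. Thus

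$$\mathcal L^{test}\ge\tfrac12\mathbb E\operatorname{Var}(y\mid Bx,w)=\mathcal L_\star-\tfrac12\operatorname{Tr}(B\Sigma_wB^T)+\tfrac12\mathbb EV_B .$$

The trace is at most $\nu^2r/d$. For $q\le\frac12$, Eq. 14 gives $V_B\ge\frac12(1-e^{-d^2/2})^2$. This proves Eq. 10. ∎

### 7.5 Proof of Theorem 4

We use the hardness of continuous LWE (Bruna et al., 2021), rescaled to standard Gaussian inputs. Let $\beta_0$ be inverse-polynomial in $d$, and let $u$ be a uniformly random unit vector. Consider independent pairs $(x,\xi)$ with

$$x\sim\mathcal N(0,I_d),\qquad \xi=d\,u^Tx+\mathcal N(0,\beta_0^2)\pmod{2\pi}.$$

Their theorem states that a polynomial-time algorithm distinguishing these pairs from pairs with independent uniform $\xi$, with non-negligible advantage, yields a polynomial-time quantum algorithm for GapSVP within a factor $\tilde O(d/\beta_0)$. In their normalization our frequency is $d/\sqrt{2\pi}$, which exceeds the required $2\sqrt d$ for large $d$.

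**The learner correlates with $g$.** Let $\hat f$ be its predictor. Let $\bar w$ be the posterior mean of the target weights given $u$ and the data. As in section 4, $\mathbb E|\bar w|^2\le n_r\nu^2/d=o(1)$. The average test loss is

$$\mathcal L_\star-\tfrac12\mathbb E|\bar w|^2+\tfrac12\mathbb E\|g+\bar w^Tx-\hat f\|^2 .$$

The assumption therefore gives $\mathbb E\|g-\hat f\|^2\le\frac12-2\varepsilon+o(1)$. Clipping $\hat f$ to $[-1,1]$ preserves this bound. Since $\|g\|^2\ge\frac12$, we obtain $\mathbb E\langle g,\hat f\rangle\ge\varepsilon-o(1)$.

**Its data can be simulated.** Suppose the learner uses at most $N$ examples, and take $\beta_0=1/(dN)$. In the task mixture, $y$ given $x$ is Gaussian with mean $\cos(d\,u^Tx)$ and variance $\sigma^2+\nu^2|x|^2/d$. We generate such labels with $\cos\xi$ in place of the mean.

For the target task we again use $\cos\xi$, and draw $w$ and the noise as in Eq. 7 with $\zeta=0$. This requires no knowledge of $u$. Using $\cos\xi$ costs $O(N\beta_0/\sigma)=o(1)$ in total variation. Using $\zeta=0$ changes the conditional covariance of the target labels by at most $\sum_j(u^Tx_j)^2/d$ in Frobenius norm. Both covariances are at least $\sigma^2I$, so this costs a further $O(n_r/(\sigma^2d))=o(1)$.

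**The test.** Run the learner on the simulated data, draw a fresh pair $(x,\xi)$, and accept with probability $\frac12(1+\hat f(x)\cos\xi)$. If $\xi$ is uniform, the acceptance probability is $\frac12$. Otherwise it is at least $\frac12+\frac\varepsilon2-o(1)$. ∎

### 7.6 Proof of Theorem 5

At $\omega=0$ the inner gradient with respect to each $b_l$ vanishes. The adapted prediction is therefore $\frac\alpha n\sum_jK(x,x_j)y_j$, now with $K(x,x')=\frac1p\sum_l(b_l^Tx)_+(b_l^Tx')_+$. Using $\mathbb E[x(b^Tx)_+]=b/2$ and $\mathbb Ew=0$,

$$\mathcal L=\tfrac12\mathbb Ey^2-\frac\alpha p\sum_l\Big(\tfrac14b_l^T\Sigma_wb_l+\psi(q_l)^2\Big)+\alpha^2\mathcal R,\qquad q_l=(b_l^Tu)^2 .$$

Here $\mathcal R=\frac12\mathbb E\big(\frac1n\sum_jK(x,x_j)y_j\big)^2$, and Hölder's inequality gives $p|\nabla_{b_l}\mathcal R|\le C\sqrt d$. The correlation of a neuron with $g$ is

$$\psi(q)=\tfrac12e^{-d^2(1-q)/2}F(d\sqrt q),\qquad F(\xi)=\mathbb E_{t\sim\mathcal N(0,1)}\big[|t|\cos(\xi t)\big].$$

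Two integrations by parts give $|F(\xi)|+|F'(\xi)|\le C/\xi^2$. We also have $|F|\le1$ and $|F'(\xi)|\le C\xi$. Using the first bound for $q\ge\frac12$ and the other two for $q\le\frac12$, we find, uniformly in $q$,

$$(\psi^2)'(q)=\tfrac14e^{-d^2(1-q)}\Big(d^2F^2+\frac{d\,FF'}{\sqrt q}\Big)=O(d^{-2}).$$

Now $b_l^T\Sigma_wb_l=\nu^2(1+\zeta q_l)/(2d)$, and the spherical gradient of $q_l$ has squared norm $4q_l(1-q_l)$. Along the flow,

$$\dot q_l=\frac{\alpha\zeta\nu^2}{2d}\,(1+o(1))\,q_l(1-q_l)+O(\alpha^2\sqrt d). \tag{21}$$

Put $\iota=d^{-2A-3}$. Initially, $\Pr(q_l\le\iota)\le C\sqrt{d\iota}$ and $\Pr(q_l\ge\frac14)\le e^{-cd}$. By a union bound, all $q_l$ start in $(\iota,\frac14)$ with probability $1-o(1)$.

Since $|\alpha|\le\iota d^{-2}$, the first term of Eq. 21 dominates throughout $[\iota,1-\iota]$. On that interval, $\log\frac{q_l}{1-q_l}$ moves with the sign of $\alpha\zeta$ at speed at least $c|\alpha|/d$. If $\alpha\zeta>0$, each $q_l$ reaches $1-\iota$ in time $O(d\log d/|\alpha|)$ and cannot return below it. If $\alpha\zeta<0$, no $q_l$ can cross $\frac14$. ∎
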